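\documentclass[11pt,a4paper]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}

\title{Convergence of Ghost Stochastic Approximation\\
without the Ghost Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choudhary, Facchinei, Kungurtsev, Lampariello, and Scutari proved that ghost
stochastic approximation, a method for nonconvex problems with expectation
constraints, is almost surely asymptotically feasible and, under a weak Sard
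condition, approaches the Karush--Kuhn--Tucker set. We give a short,
self-contained proof of their full theorem. One translation of the iterates
removes the noise. An elementary dichotomy, valid for every continuous
function along a bounded sequence with small steps, is then applied first to
the constraint violation and next to the objective. The argument needs no
penalty function, multiplier bound, or limiting differential equation. It
also shows that the gradients need only be continuous, rather than Lipschitz
continuous.
\end{abstract}

\section{Introduction}\label{s:introduction}

The problem of interest is
\begin{equation}\label{eq:prob}
  \min_{x\in\RR^n}F(x)
  \qquad\text{subject to}\qquad C_i(x)\le0,\quad i=1,\ldots,m,
\end{equation}
in which $F$ and the $C_i$ are smooth, possibly nonconvex expectations that
can be accessed only by sampling. Ghost stochastic approximation
\cite{ghostSA} takes diminishing steps along a noisy, unbiased estimate of the
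solution $d(x)$ of a relaxed quadratic model of~\eqref{eq:prob}. The
relaxation goes back to Burke~\cite{burke}, and the deterministic method was
analyzed in~\cite{ghost}.

Two obstacles stand in the way of a convergence proof. The maximum constraint
violation is nonsmooth, so centered noise in the step does not produce
centered noise in the violation. Moreover, $d(x)$ can be an ascent direction
for $F$ when $x$ is infeasible. The proof of \cite[Theorem~3.8]{ghostSA}, the
only earlier proof we know, meets the first obstacle by following one
martingale per constraint over arbitrary intervals of iterations. It meets
the second with a penalty function, the ghost penalty, whose weight exceeds a
uniform bound on the subproblem multipliers.

Convergence under a condition on stationary values is a classical theme.
Discrete-time criteria go back to Nurminskii~\cite{nurminskii}; see also
\cite{ermolievNorkin}. General theorems that allow nonsmooth Lyapunov
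functions appear in \cite{benaim}, \cite[Theorem~3.2]{ddkl}, and
\cite[Theorem~3.5]{mmm}, the last of which also shows that the limiting values
form an interval of stationary values. Quoting such a theorem would only move
the work into its proof, which passes through interpolated trajectories and a
limiting differential equation or inclusion. Closest to our argument is the
discrete analysis of Fort, Moulines, Schreck, and Vihola
\cite[Section~4.1]{fmsv}, which builds on~\cite{amp}. We borrow from it the
device of comparing the iterates with a sequence from which the accumulated
noise has been removed. Its convergence result requires a continuously
differentiable Lyapunov function, and so does not apply directly to the
violation or to the ghost penalty.

The first simplification is to remove the noise from the iterates, once,
before any function is evaluated. The maximum over the constraints then acts
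on a noiseless step, and a one-step estimate suffices.

The second simplification is to treat feasibility and stationarity in turn,
with the same lemma. We say that a function \emph{stalls} at a point if some
subsequence approaches that point without the function decreasing at a
definite rate. Either the values of the function converge and it stalls at
every accumulation point, or its values at stalling points fill an interval.
The violation stalls only where it is zero, so every accumulation point is
feasible. At a feasible point the zero step is admissible, and it follows
that the objective stalls only at Karush--Kuhn--Tucker (KKT) points. The two
halves of the dichotomy are reduced forms of familiar arguments: level
crossing, used in \cite{ddkl,ghostSA} among others, and bounding path length
by decrease, as in trust-region theory \cite[Chapter~4]{nw}. Our contribution
is their arrangement into a statement with no descent hypothesis and no error
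terms, and the resulting elimination of the penalty.

Section~\ref{s:direction} defines the direction and proves the local facts we
need about it. Section~\ref{s:conv} contains the two auxiliary lemmas and the
convergence theorem. Only two textbook results beyond elementary analysis are
quoted: a martingale with bounded second moments converges almost surely
\cite[Chapter~12]{williams}, and a minimizer of a continuously differentiable
function under finitely many affine inequalities satisfies the KKT conditions
\cite[Chapter~12]{nw}. No result of \cite{ghostSA} is used.

\paragraph{Notation.}
We keep the symbols of~\cite{ghostSA}. Thus $\|\cdot\|$ and
$\|\cdot\|_\infty$ are the Euclidean and maximum norms, $a_+=\max\{a,0\}$, and
the superscript in $x^\nu$ or $\gamma^\nu$ is an iteration index.

\section{The population direction and its regularity}\label{s:direction}

The method has parameters $0<\lambda<1$ and $0<\rho<\beta$.

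\begin{assumption}[Smoothness and curvature]\label{as:smooth}
On an open set $U\subseteq\RR^n$, the functions $F,C_1,\ldots,C_m$ are
continuously differentiable, and $H$ is a continuous map whose values are
symmetric positive definite $n\times n$ matrices.
\end{assumption}

This is weaker than \cite[Assumption~2.1]{ghostSA}, which also asks for a
convex $U$, Lipschitz gradients, and uniform spectral bounds on $H$. For
$x\in U$ and $v\in\RR^n$, put
\[
  \widehat F(x,v):=\nabla F(x)^Tv+\tfrac12v^TH(x)v,\qquad
  \widehat C_i(x,v):=C_i(x)+\nabla C_i(x)^Tv.
\]
The violation, its smallest linearized value, and the relaxation are
\begin{gather*}
  \phi(x):=\max_iC_i(x)_+,\qquad
  q(x):=\min_{\|v\|_\infty\le\rho}\max_i\widehat C_i(x,v)_+,\\
  \kappa(x):=(1-\lambda)\phi(x)+\lambda q(x).
\end{gather*}
Testing $v=0$ in the minimum gives $0\le q\le\kappa\le\phi$. The population
direction is
\begin{equation}\label{eq:subp}
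  d(x):=\operatorname*{arg\,min}_{v}\bigl\{\widehat F(x,v):\
  \|v\|_\infty\le\beta,\ \
  \widehat C_i(x,v)\le\kappa(x)\text{ for all }i\bigr\}.
\end{equation}
We call $v$ \emph{admissible at $x$} if it satisfies the constraints
in~\eqref{eq:subp}. The admissible set is compact and convex, and it contains
any vector attaining $q(x)$. Since $\widehat F(x,\cdot)$ is strictly convex,
$d(x)$ exists and is unique, and $\|d(x)\|\le\sqrt n\,\beta$.

The KKT set $\mathcal S$ of~\eqref{eq:prob} consists of the points $p\in U$
with $\phi(p)=0$ for which some $\mu\in\RR^m_+$ satisfies
\begin{equation}\label{eq:kkt}
  \nabla F(p)+\sum_{i=1}^m\mu_i\nabla C_i(p)=0,\qquad
  \mu_iC_i(p)=0\quad\text{for all }i.
\end{equation}

\subsection{Constraint qualification and local behavior}

\begin{definition}[Extended MFCQ]\label{def:emfcq}
A point $p\in U$ satisfies the extended Mangasarian--Fromovitz constraint
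qualification (eMFCQ) if some vector $v$ has $\nabla C_i(p)^Tv<0$ for all $i$
with $C_i(p)=\phi(p)$.
\end{definition}

We use this condition at one point at a time. Part~(b) below is the usual
stability argument for a convex program with a Slater point. It also appears
in \cite[Lemma~2.4]{ghostSA}, but here it is needed only at feasible points.

\begin{lemma}[The subproblem near a regular point]\label{lem:local}
Let Assumption~\ref{as:smooth} hold, let $p\in U$ satisfy eMFCQ, and let
$x_j\to p$ in $U$.
\begin{enumerate}
\item[(a)] If $\phi(p)>0$, then $\limsup_j\kappa(x_j)<\phi(p)$.
\item[(b)] If $\phi(p)=0$, then $d(x_j)\to d(p)$.
\item[(c)] If $\phi(p)=0$ and $\nabla F(p)^Td(p)\ge0$, then $d(p)=0$ and
           $p\in\mathcal S$.
\end{enumerate}
\end{lemma}
\begin{proof}
A small positive multiple $v$ of the vector in Definition~\ref{def:emfcq}
satisfies
\begin{equation}\label{eq:strict}
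  \|v\|_\infty\le\rho,\qquad
  \widehat C_i(p,v)<\phi(p)\quad\text{for all }i.
\end{equation}

(a) We have
$q(x_j)\le\max_i\widehat C_i(x_j,v)_+\to\max_i\widehat C_i(p,v)_+<\phi(p)$.
The claim follows because $\phi(x_j)\to\phi(p)$ and $\lambda>0$.

(b) Let $u$ be an accumulation point of the bounded sequence $d(x_j)$. Since
$0\le\kappa\le\phi$, we have $\kappa(x_j)\to0=\kappa(p)$, so $u$ is admissible
at $p$. For $0<t\le1$, the vector $w_t:=(1-t)d(p)+tv$ has
$\|w_t\|_\infty\le\beta$ and $\widehat C_i(p,w_t)<0$ for all $i$,
by~\eqref{eq:strict}. As $\kappa\ge0$, it is admissible at $x_j$ for large
$j$, and then $\widehat F(x_j,d(x_j))\le\widehat F(x_j,w_t)$. Letting
$j\to\infty$ along the subsequence defining $u$, and then $t\downarrow0$,
gives $\widehat F(p,u)\le\widehat F(p,d(p))$. Hence $u=d(p)$.

(c) The zero vector is admissible at $p$, so
$\nabla F(p)^Td(p)+\tfrac12d(p)^TH(p)d(p)\le0$. The first term is nonnegative
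and $H(p)$ is positive definite, so $d(p)=0$. The constraints
of~\eqref{eq:subp} are affine, and therefore this minimizer satisfies the KKT
conditions of~\eqref{eq:subp}. Because $\kappa(p)=0$ and the box is inactive
at $0$, those conditions are exactly~\eqref{eq:kkt}.
\end{proof}

\section{The stochastic iteration and its convergence}\label{s:conv}

Let $(\mathcal F_\nu)$ be a filtration to which the iterates $(x^\nu)$ are
adapted. The method is the recursion
\begin{equation}\label{eq:iter}
  x^{\nu+1}=x^\nu+\gamma^\nu\bigl(d(x^\nu)+M_\nu\bigr),
  \qquad\nu=0,1,\ldots,
\end{equation}
with deterministic stepsizes such that
\begin{equation}\label{eq:steps}
  0<\gamma^\nu\le1,\qquad\sum_\nu\gamma^\nu=\infty,\qquad
  \sum_\nu(\gamma^\nu)^2<\infty.
\end{equation}
The next two hypotheses are those of
\cite[Assumptions~3.1 and~3.2]{ghostSA}.

\begin{assumption}[Noise]\label{as:noise}
Each $M_\nu$ is $\mathcal F_{\nu+1}$-measurable, and there is a constant
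$\sigma^2<\infty$ such that $\mathbb E[M_\nu\mid\mathcal F_\nu]=0$ and
$\mathbb E[\|M_\nu\|^2\mid\mathcal F_\nu]\le\sigma^2$ almost surely for all
$\nu$.
\end{assumption}

\begin{assumption}[Region of the iterates]\label{as:region}
Almost surely, all iterates lie in a fixed compact set $\chi\subset U$, each
point of which satisfies eMFCQ.
\end{assumption}

\subsection{Auxiliary lemmas}

The first lemma is the only probabilistic step of the proof.

\begin{lemma}[Removing the noise]\label{lem:shift}
Under Assumption~\ref{as:noise} and~\eqref{eq:steps}, almost every path
of~\eqref{eq:iter} admits a sequence $(y^\nu)$ such that
\begin{equation}\label{eq:shift}
  y^\nu-x^\nu\longrightarrow0,\qquad y^{\nu+1}=y^\nu+\gamma^\nu d(x^\nu).
\end{equation}
\end{lemma}
\begin{proof}
The partial sums of $\sum_j\gamma^jM_j$ form a martingale. Its increments are
orthogonal, so its second moments are at most $\sigma^2\sum_j(\gamma^j)^2$,
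and the series converges almost surely. Take
$y^\nu:=x^\nu+\sum_{j\ge\nu}\gamma^jM_j$.
\end{proof}

\begin{definition}[Stalling]\label{def:stall}
For a real function $V$ defined along a sequence $(y^\nu)$, write
\[
  \Delta_\nu V:=\frac{V(y^{\nu+1})-V(y^\nu)}{\gamma^\nu}.
\]
We say that $V$ \emph{stalls at $p$} if there are indices $\nu_j\to\infty$
with $y^{\nu_j}\to p$ and $\liminf_j\Delta_{\nu_j}V\ge0$.
\end{definition}

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
Let $\gamma^\nu>0$ satisfy $\gamma^\nu\to0$ and $\sum_\nu\gamma^\nu=\infty$.
Let $(y^\nu)$ lie in a compact set $K\subset\RR^n$, with
$\|y^{\nu+1}-y^\nu\|\le B\gamma^\nu$ for a constant $B$, and let $V$ be
continuous on $K$.
\begin{enumerate}
\item[(a)] If $V(y^\nu)$ does not converge, then every $t$ strictly between
its lower and upper limits is the value of $V$ at a point where $V$ stalls.
\item[(b)] If $V(y^\nu)$ converges, then $V$ stalls at every accumulation
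point of $(y^\nu)$.
\end{enumerate}
In either case, $V$ stalls at some point.
\end{lemma}
\begin{proof}
(a) Infinitely many $\nu$ satisfy $V(y^\nu)\le t<V(y^{\nu+1})$, and
$\Delta_\nu V>0$ for each of them. Along a subsequence of these indices,
$y^\nu$ tends to some $p$, and so does $y^{\nu+1}$. Thus $V$ stalls at $p$,
and $V(p)=t$.

(b) Fix an accumulation point $p$ and $\varepsilon>0$. For each $k$, let
$\ell(k)$ be the first index $\ell\ge k$ with $\Delta_\ell V\ge-\varepsilon$.
There is one, since otherwise $\sum_\nu\gamma^\nu=\infty$ would give
$V(y^\nu)\to-\infty$. For $k\le\nu<\ell(k)$ we have
$\varepsilon\gamma^\nu<V(y^\nu)-V(y^{\nu+1})$, and hence
\[
  \|y^{\ell(k)}-y^k\|\le B\sum_{\nu=k}^{\ell(k)-1}\gamma^\nu
  \le\frac B\varepsilon\bigl(V(y^k)-V(y^{\ell(k)})\bigr)
  \longrightarrow0\qquad(k\to\infty).
\]
Choosing $k$ large with $y^k$ close to $p$, we obtain arbitrarily large
indices $\ell$ with $\|y^\ell-p\|\le\varepsilon$ and
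$\Delta_\ell V\ge-\varepsilon$. As $\varepsilon$ is arbitrary, $V$ stalls
at $p$.
\end{proof}

\subsection{Almost-sure feasibility and stationarity}

The second half of the theorem uses \cite[Assumption~3.7]{ghostSA}.

\begin{assumption}[Weak Sard condition]\label{as:sard}
The set $F(\mathcal S\cap\chi)\subset\RR$ has empty interior.
\end{assumption}

\begin{theorem}[Convergence to the KKT set]\label{th:conv}
Let $(x^\nu)$ follow~\eqref{eq:iter}--\eqref{eq:steps} under
Assumptions~\ref{as:smooth}, \ref{as:noise}, and~\ref{as:region}. The
following statements hold almost surely.
\begin{enumerate}
\item[(i)] All accumulation points of $(x^\nu)$ are feasible, at least one
belongs to $\mathcal S$, and
\[
  \phi(x^\nu)\longrightarrow0,\qquad\liminf_{\nu\to\infty}\|d(x^\nu)\|=0.
\]
\item[(ii)] If Assumption~\ref{as:sard} holds as well, then $F(x^\nu)$ has a
limit $F^*$, every accumulation point $p$ belongs to $\mathcal S$ and has
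$F(p)=F^*$, and
\[
  d(x^\nu)\longrightarrow0,\qquad
  \operatorname{dist}(x^\nu,\mathcal S\cap\chi)\longrightarrow0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a path that stays in $\chi$ and satisfies~\eqref{eq:shift}. The sequences
$(x^\nu)$ and $(y^\nu)$ converge along the same subsequences, to the same
points of $\chi$. After finitely many indices are dropped, both lie in a
compact neighborhood $K\subset U$ of $\chi$. So Lemma~\ref{lem:dichotomy}
applies to $(y^\nu)$ with $B=\sqrt n\,\beta$.

Along any subsequence with $y^\nu\to p$, both $x^\nu$ and the segment
$[y^\nu,y^{\nu+1}]$ tend to $p$. The mean value theorem, \eqref{eq:shift}, and
continuity of the gradients at $p$ therefore give, along that subsequence,
\begin{equation}\label{eq:slope}
  \Delta_\nu G=\nabla G(x^\nu)^Td(x^\nu)+o(1),\qquad
  G\in\{F,C_1,\ldots,C_m\}.
\end{equation}

\paragraph{Feasibility.}
Suppose $\phi$ stalls at $p$, and work along a subsequence as in
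Definition~\ref{def:stall}. Admissibility of $d(x^\nu)$ gives
$\nabla C_i(x^\nu)^Td(x^\nu)\le\kappa(x^\nu)-C_i(x^\nu)$, and
$C_i(x^\nu)=C_i(y^\nu)+o(1)$. By~\eqref{eq:slope},
\[
  C_i(y^{\nu+1})\le(1-\gamma^\nu)C_i(y^\nu)+\gamma^\nu\kappa(x^\nu)
  +o(\gamma^\nu).
\]
Since $\kappa\ge0$, this is also true for $C_0:=0$. Taking the maximum over
$i=0,\ldots,m$ and using $\gamma^\nu\le1$, we get
\[
  \Delta_\nu\phi\le\kappa(x^\nu)-\phi(y^\nu)+o(1).
\]
If $\phi(p)$ were positive, the right-hand side would have a negative upper
limit by Lemma~\ref{lem:local}(a), contrary to stalling. Thus $\phi$ stalls
only where it vanishes. This excludes case~(a) of Lemma~\ref{lem:dichotomy}
for $V=\phi$, and case~(b) shows that every accumulation point is feasible.
By compactness, $\phi(x^\nu)\to0$.

\paragraph{One stationary accumulation point.}
Suppose $F$ stalls at $p$. Then $p$ is an accumulation point, hence feasible.
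Along a subsequence as in Definition~\ref{def:stall},
Lemma~\ref{lem:local}(b) and~\eqref{eq:slope} give
$\Delta_\nu F\to\nabla F(p)^Td(p)$, so this number is nonnegative. By
Lemma~\ref{lem:local}(c),
\begin{equation}\label{eq:stall-kkt}
  F\text{ stalls at }p\quad\Longrightarrow\quad
  d(p)=0\ \text{ and }\ p\in\mathcal S\cap\chi.
\end{equation}
Lemma~\ref{lem:dichotomy} provides such a point $p$. Along a subsequence
converging to it, $d(x^\nu)\to d(p)=0$ by Lemma~\ref{lem:local}(b). This
completes~(i).

\paragraph{All accumulation points under weak Sard.}
Assumption~\ref{as:sard} and~\eqref{eq:stall-kkt} exclude case~(a) of
Lemma~\ref{lem:dichotomy} for $V=F$. Hence $F(y^\nu)$ has a limit $F^*$, and
$F$ stalls at every accumulation point $p$. Each such $p$ therefore has
$F(p)=F^*$, $d(p)=0$, and $p\in\mathcal S\cap\chi$. Every subsequence of
$(x^\nu)$ has a further subsequence converging to one of these points. Along
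it, $F(x^\nu)\to F^*$, $\operatorname{dist}(x^\nu,\mathcal S\cap\chi)\to0$,
and, by Lemma~\ref{lem:local}(b), $d(x^\nu)\to0$. The three limits thus hold
for the whole sequence, which proves~(ii).
\end{proof}

\begin{remark}[What has been removed]
Theorem~\ref{th:conv} contains every conclusion of
\cite[Theorem~3.8]{ghostSA}. In the numbering of that paper, we have not
needed the uniform Slater margin of Lemma~2.3, the multiplier bound and the
continuity of $d$ at infeasible points in Lemma~2.4, three of the four tail
sequences in Lemma~3.4, or the penalty and the interval estimates of
Lemma~3.6. The dichotomy does the work of its Lemma~3.5, of its separate
argument for the lower limit, and of its excursion argument.
\end{remark}

On a given path, the proof uses only the stepsize conditions, confinement to
a compact set on which eMFCQ holds, and convergence of
$\sum_\nu\gamma^\nu M_\nu$. The localized result
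\cite[Corollary~3.10]{ghostSA} follows at once. Write
$\overline B_R:=\{x:\|x\|\le R\}$.

\begin{corollary}[Almost surely bounded iterates]\label{cor:local}
Let Assumption~\ref{as:smooth} hold with $U=\RR^n$, and let every point
satisfy eMFCQ. Let $(x^\nu)$ follow~\eqref{eq:iter}--\eqref{eq:steps}, with
$\sup_\nu\|x^\nu\|<\infty$ almost surely. Suppose that each $M_\nu$ is
integrable and $\mathcal F_{\nu+1}$-measurable, that
$\mathbb E[M_\nu\mid\mathcal F_\nu]=0$, and that for each integer $R\ge1$ some
constant $\sigma_R^2<\infty$ satisfies
\[
  \mathbb E[\|M_\nu\|^2\mid\mathcal F_\nu]\le\sigma_R^2
  \quad\text{on }\{x^\nu\in\overline B_R\},\qquad\nu=0,1,\ldots.
\]
Then Theorem~\ref{th:conv}(i) holds almost surely. If every set
$F(\mathcal S\cap\overline B_R)$ has empty interior, so do the conclusions of
Theorem~\ref{th:conv}(ii), with $\mathcal S$ in place of
$\mathcal S\cap\chi$.
\end{corollary}
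\begin{proof}
As in Lemma~\ref{lem:shift}, the series
$\sum_\nu\gamma^\nu\mathbf1_{\{\|x^\nu\|\le R\}}M_\nu$ converges almost surely
for each $R$, and hence for all integers $R$ simultaneously. On a bounded
path, some $R$ makes every indicator equal to one. Then~\eqref{eq:shift}
holds, and the proof of Theorem~\ref{th:conv} applies to that path with
$\chi=\overline B_R$.
\end{proof}

\section{Conclusions}

The penalty that ghost stochastic approximation never computes is also
unnecessary for its convergence proof. Once the noise is absorbed into the
iterates, the theorem rests on two local facts: the violation decreases at a
definite rate near an infeasible point, and the objective does so near a
feasible point with nonzero direction. A single dichotomy turns these facts
into asymptotic feasibility and stationarity. The construction of a direction
estimator satisfying Assumption~\ref{as:noise} is a separate matter, treated
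in \cite[Section~4]{ghostSA}.

\end{document}
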